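# WHICH CREDAL SETS FIT THROUGH A BOTTLENECK?

Claude

*Autonomous unpublished manuscript*

## Abstract

The credal information bottleneck (CIB) asks for one representation that is nearly sufficient for the label under every law in a convex set. Its theory covers finitely many environments, and the non-parametric case was left open. We characterize, without domination or overlap assumptions, the credal sets that have finite rate at every positive distortion. *They are exactly those for which the input space splits into a region where all members label alike, up to any prescribed error, and a region where the set is totally bounded in total variation.* The same condition characterizes approximation by models of finite capacity, learnability with pure differential privacy, and finite quantization. When it fails, the four resulting distortion floors agree within a factor of 2, and this factor is optimal. The main tool is a finiteness theorem. If a model of pseudo-dimension $v$ can be fitted to every member of a convex set with excess loss at most $D$, then a fixed list of $(v/\varepsilon)^{O(v)}$ predictors achieves $5D+\varepsilon$, for a fixed label set and loss bound. This yields short codes without shared randomness, private learners with sample complexity nearly linear in $v$, and logarithmic regret under drifting environments.

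## 1 Introduction

A good representation is much simpler than the input and predicts the label almost as well. For a single joint law, the information bottleneck (IB) makes this precise by keeping both $I(X;Z)$ and $I(X;Y\mid Z)$ small (Tishby et al., 2000). The CIB of Loi et al. (2026) replaces the law by a *credal set*, a convex set of plausible environments. All environments share the encoder, and each has its own decoder. Disagreement among the decoders is the epistemic uncertainty that survives compression.

**Key Issues.** Loi et al. show that $m$ environments need only finite rate at any positive distortion, by quantizing their $m$ labeling laws. This bound grows linearly in $m$ and does not cover mixtures. They leave continuous and non-parametric uncertainty sets as an open direction. For such sets, the first question is whether any finite rate is enough. Size does not decide it: all covariate shifts of one binary labeling rule fit through one bit, whereas an arbitrarily small contamination neighborhood can need infinite rate. *Which kinds of uncertainty can a finite bottleneck carry?*

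**Our Approach.** We use the fact that a credal set contains every pool of its members. A model of finite capacity performs almost identically on a large random pool of environments and on the mean of that pool. The Bayes predictor of the pool, however, can treat the environments separately wherever their inputs do not overlap. If the model is nearly Bayes-optimal on all pools, then *conflicting environments must overlap*. Overlap is thus a conclusion of our analysis rather than a hypothesis.

**Technical Challenges.** The input marginals may be mutually singular, so there is no given measure under which to cover the model. We construct one of polynomial mass that controls label conflict, although it need not dominate the marginals. A second difficulty is that the region where an environment concentrates depends on the environment, while the characterization needs a single split of the input space. A minimax argument provides that split.

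### Summary of Novel Contributions

❶ We characterize the credal sets with a finite rate–distortion function (Theorem 2).

❷ We show that finite capacity, finite rate, pure privacy and finite quantization have the same distortion floor up to the optimal factor 2 (Theorem 2 and Proposition 6).

❸ We reduce every model of finite capacity on a credal set to a finite list of predictors, whose log-size is nearly linear in the pseudo-dimension (Theorem 3).

❹ We derive a one-shot coding theorem for the credal rate, together with private and sequential learning bounds (Corollaries 4 and 5).

**Summary of Impact.** A finite bottleneck can carry two kinds of imprecision: arbitrary covariate shift where environments agree, and an essentially compact family of laws where they disagree. Replacing the rate constraint by a large fixed network does not enlarge this class.

## 2 Related Work

**Bottlenecks for Several Environments.** The closest result is Lemma 6 of Loi et al. (2026), described above. Stiles & Wornell (2026) and Tang et al. (2027) study bottlenecks for several tasks with a common input marginal. Hirche & Winter (2020) bound the code alphabet for one law. Li et al. (2020) give one-shot codes for an ambiguity set under worst-case risk. Our criterion is the excess over each member's own Bayes risk.

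**Learning under Distributional Constraints.** Finite covers characterize learning under one marginal (Benedek & Itai, 1991). With unrestricted marginals, even thresholds are not learnable online or privately (Littlestone, 1988; Alon et al., 2019). Bounded density ratios restore both (Haghtalab et al., 2020). Blanchard et al. (2026) show that a family of marginals admits uniform covers for all VC classes exactly when it is uniformly absolutely continuous with respect to one measure. We place no condition on the marginals, and assume instead that the model is approximately well specified on a convex family of joint laws. The greedy construction in Lemma 9 resembles theirs, but it tracks label conflict instead of mass and terminates for a different reason.

**Communication and Derandomization.** VC dimension controls one-way communication under product distributions (Kremer et al., 1999) or bounded correlation (Jain & Zhang, 2009). Newman (1991) removes shared randomness at a cost that grows with the input domain. Corollary 4 has no such dependence. We borrow likelihood-ratio truncation from message compression (Jain et al., 2003), and the extraction of random hypothesis lists from private learners from Beimel et al. (2013). Splitting measures into dominated and nearly disjoint parts goes back to Kadec & Pełczyński (1962) and Rosenthal (1970).

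## 3 Preliminary Notions

**Credal Rate and Distortion.** Let $\mathcal X$ be a standard Borel space and $\mathcal Y$ a set of $n\ge2$ labels. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. A *credal set* $\mathcal P$ is a nonempty convex set of laws on $\mathcal X\times\mathcal Y$. It need not be closed. Write $P=\mu_P\otimes p_P$, with input marginal $\mu_P$ and labeling law $p_P$.

An *encoder* is a Markov kernel $e(dz\mid x)$ into a standard Borel space. A *quantizer* is a deterministic encoder with finite range. Define
$$\mathcal R(e)=\sup_{P\in\mathcal P}I_P(X;Z),\qquad \mathcal D(e)=\sup_{P\in\mathcal P}I_P(X;Y\mid Z),$$
and $\mathcal R_{\mathcal P}(D)=\inf\{\mathcal R(e):\mathcal D(e)\le D\}$. The suprema run over the entire credal set, as in Appendix C.6 of Loi et al. (2026). They equal the suprema over the generators when these share a marginal.

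**Heads and Models.** A *predictor* is a Borel map $q:\mathcal X\to\Delta(\mathcal Y)$. A *head* is a Borel function $f\ge0$ on $\mathcal X\times\mathcal Y$ with $\sum_y \exp(-f(x,y))\le1$ for all $x$. Examples are the loss $-\log q$ of a predictor and the loss of a decoder averaged over the code. Its *regret* is
$$\operatorname{Reg}_P(f)=\mathbb E_Pf-H_P(Y\mid X).$$
A class of heads *serves $\mathcal P$ at level $D$* if, for every $P\in\mathcal P$, it contains a head with regret at most $D$.

A *model* $\mathcal F$ is a countable class of heads with values in some interval $[0,\Lambda]$. For a network continuous in its weights, one may take rational weights. The model has *capacity at most* $d\ge1$ if, for all $t$, all points $(x_k,y_k)$ and independent uniform signs $\sigma_k$,
$$\mathbb E\sup_{f\in\mathcal F}\frac1t\sum_{k=1}^t\sigma_kf(x_k,y_k)\le\Lambda\sqrt{d/t}.\tag{1}$$
Let $\overline{\mathcal F}$ be the pointwise closure of its convex hull. For a finite measure $\rho$ on $\mathcal X$, put $\operatorname{dist}_\rho(f,g)=\int\max_y|f-g|\,d\rho$. Let $\mathcal N(\eta)$ be the least $N$ such that, for every probability $\rho$, $\mathcal F$ splits into $N$ sets of $\operatorname{dist}_\rho$-diameter at most $\eta\Lambda$. Finite capacity implies $\mathcal N(\eta)<\infty$, and pseudo-dimension at most $v\ge1$ implies capacity at most $Cv$ (Appendix A.1).

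## 4 Compressible Credal Sets

Section 4.1 states the characterization, Section 4.2 the finiteness theorem behind it, and Section 4.3 its consequences. All proofs are in Appendix A.

### 4.1 The Characterization

**Definition 1** (*Distortion floors*)**.**

- $D_{\rm mod}$ is the infimum of the levels at which a model of finite capacity serves $\mathcal P$.
- $D_{\rm rate}$ is the infimum of $\mathcal D(e)$ over encoders with $\mathcal R(e)<\infty$.
- $D_{\rm priv}$ is the infimum of $\sup_{P\in\mathcal P}\mathbb E\operatorname{Reg}_P(-\log\hat q)$ over sample sizes and $(1,0)$-differentially private learners $\hat q$ trained on i.i.d. samples from $P$.
- $D_{\rm quant}$ is the infimum of $\mathcal D(e)$ over quantizers.

**Theorem 2** (Characterization of compressible credal sets)**.** *Let $\mathcal P$ be any credal set.*

*(i)* ***Equivalence of floors.***
$$D_{\rm mod}\le D_{\rm rate}\le D_{\rm priv}\le D_{\rm quant}\le2D_{\rm mod}.$$

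*(ii)* ***Structure.*** *The floors vanish, or equivalently $\mathcal R_{\mathcal P}(D)<\infty$ for every $D>0$, if and only if for every $\varepsilon>0$ there are a Borel set $B\subseteq\mathcal X$ and a predictor $p^\star$ satisfying both conditions below.*

- *Consensus off $B$: $\ \sup_{P\in\mathcal P}\int_{\mathcal X\setminus B}D_{\rm KL}(p_P\,\|\,p^\star)\,d\mu_P\le\varepsilon$.*
- *Compactness on $B$: the restrictions $\{P|_{B\times\mathcal Y}:P\in\mathcal P\}$ are totally bounded in total variation.*

The second condition constrains the input marginals, although the encoder is only asked to preserve labels. Where environments disagree, the labeling law of their mixture depends on their density ratio, so the code must preserve that ratio too.

### 4.2 Finitely Many Heads Suffice

**Theorem 3** (Finiteness)**.** *Let a model $\mathcal F$ with loss bound $\Lambda$ and capacity at most $d$ serve a credal set $\mathcal P$ at level $D$. For $\varepsilon\in(0,1)$, put $\theta=\varepsilon/(10\Lambda)$ and $\eta=\theta^{13}/(64d^4)$.*

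*(i) A list of at most $(\mathcal N(\eta)+1)^{1/\theta}$ heads from $\overline{\mathcal F}$ serves $\mathcal P$ at level $2D+\varepsilon$.*

*(ii) A list of at most $\mathcal N(\eta)$ heads from $\overline{\mathcal F}$ serves $\mathcal P$ at level $5D+\varepsilon$.*

*If $\mathcal F$ has pseudo-dimension at most $v$, then $\log\mathcal N(\eta)\le Cv\log(nv\Lambda/\varepsilon)$.*

These bounds do not involve the number of environments, the input space or any density ratio. The proof applies unchanged to the zero–one loss, with heads $1-q(y\mid x)$ and the Bayes error in place of conditional entropy.

### 4.3 Coding and Learning

**Corollary 4** (Short codes)**.** *Let $\varepsilon\in(0,1)$.*

*(i) If $\mathcal R(e)\le R$ and $\mathcal D(e)\le D$, then some encoder with distortion at most $2D+\varepsilon$ has a finite alphabet of log-size at most $C(R+1)(\log n)/\varepsilon$.*

*(ii) Suppose a model of pseudo-dimension at most $v$ serves $\mathcal P$ at level $D$, and the dual class $\{(f,y)\mapsto f(x,y):x\in\mathcal X\}$ has pseudo-dimension at most $v^*\ge1$. Then some quantizer with distortion at most $5D+\varepsilon$ has log-size at most $Cvv^*\log(nv\Lambda/\varepsilon)$.*

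Part (i) turns the credal rate into a fixed code length for a single input, with no randomness shared between encoder and decoder. Part (ii) shows that $k$ real features with clipped logistic heads can be replaced by $O(k^2\log(k/\varepsilon))$ bits, regardless of norms or margins.

**Corollary 5** (Private and sequential learning)**.** *Let a model of pseudo-dimension at most $v$ serve $\mathcal P$ at level $D$. For $\varepsilon\in(0,1)$, put $L=Cv\log(nv\Lambda/\varepsilon)$.*

*(i) Some $(\alpha,0)$-private learner has regret at most $5D+2\varepsilon$ with probability at least $0.9$, under every $P\in\mathcal P$, from $O\big(L(\Lambda^2/\varepsilon^2+\Lambda/(\alpha\varepsilon))\big)$ samples.*

*(ii) Let examples be drawn independently from unknown $P_1,\dots,P_T\in\mathcal P$. Some sequential predictor has expected total log-loss exceeding that of every fixed Borel predictor by at most $(5D+\varepsilon)T+L$.*

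If the model serves $\mathcal P$ at every positive level, (ii) gives the parametric rate $O(v\log(nv\Lambda T))$.

## 5 Sharpness Results

We examine the constant, the convexity hypothesis and the size bound. We then turn to the usual non-parametric neighborhoods and to ordinary learnability.

**Proposition 6.**

*(a)* ***The factor 2 is optimal.*** *Some credal set has $D_{\rm mod}=D_{\rm rate}=\frac12\log2$ and $D_{\rm quant}=\log2$.*

*(b)* ***Convexity is needed.*** *Some non-convex family has an encoder of rate $\log2$ and distortion $0$, while every encoder with a finite alphabet has distortion $\log2$.*

*(c)* ***The list size is nearly optimal.*** *For $n=2$ and every $k$, some credal set is served at every positive level by a model with $\Lambda=\log4$ and pseudo-dimension at most $2k$, but needs at least $(4\pi\mathrm e\,\varepsilon)^{-k/2}$ heads at level $\varepsilon$.*

*(d)* ***Standard neighborhoods are incompressible.*** *Let $\mu$ be non-atomic. If $\mathcal P$ contains $\mu\otimes((1-\gamma)p_0+\gamma q)$ for a fixed $p_0$ and every predictor $q$, then all four floors are at least $\gamma^2/4$.*

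*(e)* ***Ordinary learnability is weaker.*** *Some credal set with $D_{\rm mod}>0$ has a non-private learner whose expected regret tends to zero uniformly over the set.*

By (c), the log-size in Theorem 3(ii) is optimal up to a constant for small $\varepsilon\le1/v$. Part (d) covers contamination and total-variation neighborhoods of radius $\gamma$, and 1-Wasserstein balls with unit cost for changing a label.

## 6 Conclusions

We answered the existence question for the non-parametric CIB.

**Summary of technical results.** A credal set is compressible exactly when it is nearly a pure covariate shift on one region and totally bounded on the rest. Finite capacity, finite rate, pure privacy and finite quantization all succeed on exactly these sets. Their floors differ by a factor of at most 2 on all others.

**Limitations and Future Directions.** Our constructions use knowledge of $\mathcal P$ and are not computationally efficient. We do not know whether the constant 5 or the factor $\log v$ in Theorem 3(ii) is necessary. By Proposition 6(b), the results do not extend to a worst case over generators alone. By Proposition 6(e), ordinary learnability needs a different characterization.

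---

# SUPPLEMENTARY MATERIAL

## A Proofs

### A.1 Conventions and technical background

We write $\|\cdot\|$ for the variation norm of a measure and $|\cdot|$ for the $\ell_1$ norm on $\mathbb R^n$. Minima and positive parts of measures are computed from densities. A learner is a Borel function of its sample, a uniform seed and the query point. Privacy refers to output events generated by the risks $\mathbb E_P[-\log\hat q]$, over all laws $P$.

**Cited results.**

**(F1)** *Minimax* (Fan, 1953). Let $U$ be compact, Hausdorff and convex, and let $V$ be convex. If $h$ is affine in each argument and continuous in the first, then $\min_U\sup_Vh=\sup_V\min_Uh$.

**(F2)** *Dichotomy* (Rosenthal, 1974). A uniformly bounded sequence of real functions with no pointwise convergent subsequence has a subsequence $(f_i)$ with the following property. There are $a<b$ such that, for all disjoint finite $I,J$, some point satisfies $f_i<a$ for $i\in I$ and $f_j>b$ for $j\in J$.

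**(F3)** *Pointwise compactness* (Rosenthal, 1977, Main Theorem). Consider a uniformly bounded set of continuous functions on a Polish space in which every sequence has a pointwise convergent subsequence. Its pointwise closure consists of Borel functions. Integration against any finite Borel measure is continuous on that closure.

**(F4)** *Common code prior* (Kemperman, 1974; Polyanskiy & Wu, 2025, Chapter 5). If $I_\mu(X;Z)\le R$ on a convex set of input laws, then one probability $r$ satisfies $\mathbb E_\mu D_{\rm KL}(e(\cdot\mid X)\|r)\le R$ for all of them.

**(F5)** *Packing* (Haussler, 1995). In a $[0,1]$-valued class of pseudo-dimension at most $v$, a set that is $\xi$-separated in $L_1$ of any probability has log-size at most $Cv\log(2/\xi)$.

We also use symmetrization, contraction and the Dudley and Sudakov inequalities (Ledoux & Talagrand, 1991).

**Covering numbers.** The distance $\operatorname{dist}_\rho$ is at most $n$ times the $L_1$ distance under $\rho\otimes\text{uniform}$. For pseudo-dimension $v$, (F5) therefore gives $\log\mathcal N(\eta)\le Cv\log(2n/\eta)$, and Dudley's inequality gives capacity $Cv$. This proves the last sentence of Theorem 3.

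For a general model, repeat each point in (1) many times. The central limit theorem shows that (1) also holds with Gaussian multipliers. Sudakov's inequality then bounds empirical packings, and the law of large numbers transfers the bound to every $\rho$. Thus
$$\log\mathcal N(\eta)\le Cdn^2/\eta^2.\tag{2}$$

**Three operations.** Let $\varepsilon\in(0,1)$.

- *Normalizing* a head $f$ gives the predictor $q\propto\exp(-f)$, with $-\log q\le f$.
- *Smoothing* a predictor $q$ gives the head $-\log(\mathrm e^{-\varepsilon}q+(1-\mathrm e^{-\varepsilon})/n)$. It is at most $-\log q+\varepsilon$ and at most $\Lambda_\varepsilon:=\log(2n/\varepsilon)$.
- *Rounding* a head up to multiples of $\varepsilon$ gives a head and adds at most $\varepsilon$ to its regret.

The rounded values of a finite model define a quantizer. Conversely, the smoothed and rounded decoders of a quantizer form a finite model. Hence
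$$D_{\rm quant}=\inf\{D:\text{a finite model serves }\mathcal P\text{ at level }D\}.\tag{3}$$

### A.2 Conflict and overlap

Fix a model $\mathcal F$ with bound $\Lambda$ and capacity at most $d$ that serves $\mathcal P$ at level $D$. For each $P\in\mathcal P$, choose $f_P\in\mathcal F$ with regret at most $D$. For Borel $E\subseteq\mathcal X$, write
$$P(f;E)=\int_{E\times\mathcal Y}f\,dP,\qquad H(P;E)=\int_EH(p_P(\cdot\mid x))\,d\mu_P.$$
Every head satisfies $P(f;E)\ge H(P;E)$. Applying this to the complement of $E$ gives
$$P(f_P;E)\le H(P;E)+D.\tag{4}$$

A *prior* $\pi$ is a finitely supported probability on $\mathcal P$. Its mean $\bar P$ lies in $\mathcal P$ and has marginal $\bar\mu$. Define the *conflict* $\kappa$ and the least average regret $\Gamma$ of a single head by
$$\kappa(\pi;E)=H(\bar P;E)-\mathbb E_\pi H(P;E),\qquad\Gamma(\pi;E)=\inf_{f\in\mathcal F}\bar P(f;E)-\mathbb E_\pi H(P;E).$$
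By concavity of entropy, $\kappa(\pi;\cdot)$ is a nonnegative measure. It is at most $\Lambda\bar\mu$. By (4) for $\bar P$,
$$\kappa\le\Gamma\le\kappa+D.\tag{5}$$

**Lemma 7** (A common head)**.** *For every nonempty $\mathcal C\subseteq\mathcal P$ and Borel $E$, some head $f\in\overline{\mathcal F}$ satisfies*
$$\sup_{P\in\mathcal C}\big[P(f;E)-H(P;E)\big]\le\sup_{\pi\text{ on }\mathcal C}\Gamma(\pi;E).$$

*Proof.* Since $\mathcal F$ is countable, there is a Polish topology on $\mathcal X\times\mathcal Y$, with the same Borel sets, that makes its members continuous. Its convex hull also satisfies (1).

Suppose a sequence in the convex hull has no pointwise convergent subsequence. Take $2^t$ functions from (F2) and index them by sign vectors $\sigma$. There are $t$ points such that, at the $k$-th, $f_\sigma>b$ if $\sigma_k=1$ and $f_\sigma<a$ otherwise. The left side of (1) is then at least $(b-a)/2$ for every $t$, a contradiction.

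Thus (F3) applies. The compact convex set $\overline{\mathcal F}$ consists of Borel functions, and $f\mapsto P(f;E)$ is continuous on it. Its members are heads, because the defining inequality survives mixtures and limits. Apply (F1) to $\overline{\mathcal F}$ and the priors on $\mathcal C$. □

Fix $\theta\in(0,1)$ and $t=\lceil d/\theta^2\rceil$. A *cell* is a pair $(\mathcal C,\rho)$, where $\mathcal C\subseteq\mathcal P$ and $\rho$ is a finite measure with
$$\operatorname{dist}_\rho(f_P,f_Q)\le\Lambda\theta/t\quad\text{for all }P,Q\in\mathcal C.$$
In particular, $(\mathcal P,0)$ is a cell.

**Lemma 8** (Conflict forces overlap)**.** *Let $\pi_1,\dots,\pi_t$ be priors on a cell $(\mathcal C,\rho)$, with means $\bar P_k$ and marginals $\bar\mu_k$. For every Borel $E$,*
$$\frac1t\sum_k\Gamma(\pi_k;E)\le2D+3\Lambda\theta+\frac\Lambda t\sum_k\mathbb E_{P\sim\pi_k}\Big[\Big((\mu_P-\rho)_+\wedge\sum_{j<k}\bar\mu_j\Big)(E)\Big].$$

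We call the $k$-th expectation on the right the $k$-th *overlap*.

*Proof.* Draw $P_k\sim\pi_k$ independently. Put $Q=\frac1t\sum_kP_k\in\mathcal P$ and $\bar Q=\frac1t\sum_k\bar P_k$.

*The model on the pool.* Draw $(X_k,Y_k)\sim P_k$ independently. Unconditionally, these points are independent with laws $\bar P_k$. Given the $P_k$, their empirical measure has mean $Q$. Jensen's inequality and symmetrization give
$$\mathbb E\sup_{f\in\mathcal F}\big[\bar Q(f;E)-Q(f;E)\big]\le2\,\mathbb E\sup_{f\in\mathcal F}\frac1t\sum_k\sigma_k1_E(X_k)f(X_k,Y_k)\le2\Lambda\theta,$$
where (1) is applied to the points in $E$. Taking $f=f_Q$ and using (4),
$$\frac1t\sum_k\inf_f\bar P_k(f;E)\le\mathbb E\,\bar Q(f_Q;E)\le\mathbb E\,H(Q;E)+D+2\Lambda\theta.\tag{6}$$

*The Bayes risk of the pool.* Write $\mu_k=\mu_{P_k}$, $f_k=f_{P_k}$ and $c_k=(\mu_k-\rho)_+$. At each $x$, let $g(x,\cdot)=f_k(x,\cdot)$ for the first $k$ at which the density of $c_k$ is largest. Then $g$ is a head, and
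$$\operatorname{dist}_\rho(g,f_k)\le\sum_j\operatorname{dist}_\rho(f_j,f_k)\le\Lambda\theta.$$
Since $g=f_k$ wherever $k$ is selected,
$$\sum_k\int_E\max_y|g-f_k|\,dc_k\le\Lambda\Big(\sum_kc_k-\max_kc_k\Big)(E)=\Lambda\sum_k\Big(c_k\wedge\max_{j<k}c_j\Big)(E).$$
Now use $\mu_k\le\rho+c_k$, $c_j\le\mu_j$ and (4):
$$H(Q;E)\le Q(g;E)\le\frac1t\sum_kH(P_k;E)+D+\Lambda\theta+\frac\Lambda t\sum_k\Big(c_k\wedge\sum_{j<k}\mu_j\Big)(E).$$
Take expectations. By independence and concavity of the minimum, replacing each $\mu_j$ with $j<k$ by $\bar\mu_j$ can only increase the last term. Combining with (6) proves the lemma. □

**Lemma 9** (A reference measure for conflict)**.** *There is a measure $\nu$ of mass at most $4t^2/\theta^3$, a multiple of the marginal of some member of $\mathcal P$, such that*
$$\kappa(\pi;S)\le2D+6\Lambda\theta$$
*for every prior $\pi$ and every Borel set $S$ on which $\bar\mu\ge\nu$.*

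*Proof.* Put $T=\lceil t/\theta\rceil$ and $K=T/\theta$. At step $k$, try $\nu=K\sum_{j<k}\bar\mu_j$. If it fails, choose a violating pair $(\pi_k,S_k)$. Success by step $T$ gives mass at most $KT\le4t^2/\theta^3$. Suppose instead that all $T$ steps fail.

Then $\sum_{j<k}\bar\mu_j(S_k)\le1/K$ for each $k$. The sets $S'_k=S_k\setminus\bigcup_{l>k}S_l$ are therefore disjoint and satisfy $\bar\mu_k(S_k\setminus S'_k)\le T/K=\theta$. For a uniformly random $t$-element set $J\subseteq\{1,\dots,T\}$, disjointness gives
$$\mathbb E\,\frac1t\sum_{k\in J}\sum_{j\in J\setminus\{k\}}\bar\mu_k(S'_j)\le\frac{t-1}{T-1}\le\theta.$$
Fix a $J$ for which this average is at most $\theta$, and let $E=\bigcup_{k\in J}S'_k$.

Apply Lemma 8 to the cell $(\mathcal P,0)$ and the priors $(\pi_k)_{k\in J}$ in increasing order. The overlap for $k$ is at most $\sum_{j<k}\bar\mu_j(S'_k)+\bar\mu_k(E\setminus S'_k)$. The overlaps thus average at most $1/K+\theta\le2\theta$. By (5), some $k\in J$ has $\kappa(\pi_k;E)\le2D+5\Lambda\theta$. This contradicts
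$$\kappa(\pi_k;E)\ge\kappa(\pi_k;S_k)-\Lambda\theta>2D+5\Lambda\theta.\qquad\square$$

### A.3 Proof of Theorem 3

Since $t\le2d/\theta^2$, we have $\eta\le\theta^5/(4t^4)$. Hence any subset of $\mathcal P$ splits into at most $\mathcal N(\eta)$ cells for any given measure of mass at most $4t^3/\theta^4$.

*Part (i).* Let $u(P,\rho)=(\mu_P-\rho)_+(\mathcal X)$ be the mass of $\mu_P$ left uncovered by $\rho$. For every finite measure $\nu$,
$$\big((\mu_P-\rho)_+\wedge\nu\big)(\mathcal X)=u(P,\rho)-u(P,\rho+\nu).\tag{7}$$

Process a cell $(\mathcal C,\rho)$ as follows. At step $k$, set $\nu_k=\sum_{j<k}\bar\mu_j$ and
$$\mathcal C_k=\{P\in\mathcal C:u(P,\rho)-u(P,\rho+\nu_k)\le\theta\}.$$
If some prior on $\mathcal C_k$ has $\Gamma(\pi;\mathcal X)>2D+4\Lambda\theta$, call it $\pi_k$ and continue. By (7), every overlap is at most $\theta$, so Lemma 8 forbids $t$ such choices.

The process therefore stops at some $k\le t$. By Lemma 7, one head serves $\mathcal C_k$ at level $2D+4\Lambda\theta$. Split $\mathcal C\setminus\mathcal C_k$ into cells for $\rho+\nu_k$, and process each nonempty one in the same way.

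Start from $(\mathcal P,0)$. A member of a cell at depth $j\ge1$ has $u(P,\rho)<1-j\theta$. All depths are thus below $1/\theta$, and the measure of every cell has mass at most $t/\theta$. Each cell has at most $\mathcal N(\eta)$ children and contributes at most one head. The total is at most $(\mathcal N(\eta)+1)^{1/\theta}$.

*Part (ii).* Take $\nu$ from Lemma 9 and put $\rho=(t/\theta)\nu$. Split $\mathcal P$ into at most $\mathcal N(\eta)$ cells for $\rho$. Let $\pi$ be a prior on one cell. Choose $E$ so that $\bar\mu\le\nu$ on $E$ and $\bar\mu\ge\nu$ off $E$.

Apply Lemma 8 with every $\pi_k=\pi$. The measure $(\mu_P-\rho)_+$ is carried by a set $S_P$ with $\rho(S_P)\le\mu_P(S_P)\le1$. Since $t\bar\mu(E\cap S_P)\le t\nu(S_P)\le\theta$, each overlap is at most $\theta$. Hence $\kappa(\pi;E)\le2D+4\Lambda\theta$.

Lemma 9 bounds the conflict off $E$ by $2D+6\Lambda\theta$. By (5), $\Gamma(\pi;\mathcal X)\le5D+10\Lambda\theta=5D+\varepsilon$. Lemma 7 supplies one head per cell. □

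### A.4 Proof of Theorem 2(i)

Theorem 3(i) and (3) give $D_{\rm quant}\le2D_{\rm mod}$.

**From quantizers to private learners.** Given $N$ heads bounded by $\Lambda$ and $m$ samples, select a head with probability proportional to $\exp(-\alpha\sum_if(X_i,Y_i)/(2\Lambda))$ and normalize it. This exponential mechanism is $(\alpha,0)$-private (McSherry & Talwar, 2007). Its utility bound and Hoeffding's inequality show that its expected risk exceeds that of the best head by
$$O\Big(\Lambda\sqrt{\log(2N)/m}+\Lambda\log(2N)/(\alpha m)\Big).\tag{8}$$
With (3), this gives $D_{\rm priv}\le D_{\rm quant}$.

**From private learners to finite rate.** Let a $(1,0)$-private learner with $m$ samples have expected regret at most $D$, and fix $P\in\mathcal P$. By Markov's inequality, its output has $P$-regret at most $D+\varepsilon$ with probability at least $c=\varepsilon/(D+\varepsilon)$. By privacy, applied $m$ times, the same event has probability at least $c\,\mathrm e^{-m}$ on one fixed dataset that does not depend on $P$.

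Run the learner on that dataset with $N$ independent seeds, where $(1-c\,\mathrm e^{-m})^N\le\varepsilon$. Let $Z$ consist of the seeds and the values at $X$ of the $N$ smoothed and rounded heads. The seeds are independent of $X$ and the rest of $Z$ has finite range, so the rate is bounded uniformly in $P$. The distortion is at most $D+3\varepsilon+\varepsilon\log n$. Thus $D_{\rm rate}\le D_{\rm priv}$.

**From finite rate to finite capacity.** Let $\mathcal R(e)\le R$ and $\mathcal D(e)\le D$. Take $r$ from (F4), and let $k(x,z)$ be a jointly measurable density of the absolutely continuous part of $e(\cdot\mid x)$ with respect to $r$. Put $\log M=(R+1)(\log n)/\varepsilon$. Define $\tilde e(dz\mid x)=\min\{k,M\}\,r(dz)$, and send the remaining mass to an erasure symbol $\bot$.

Under each $P\in\mathcal P$ we have $e(\cdot\mid X)\ll r$ almost surely. Since $k(\log k)_-\le1$, also $\mathbb E(\log k(X,Z))_+\le R+1$. The erasure probability is therefore at most $\Pr(k>M)\le\varepsilon/\log n$. Keeping the Bayes decoder of $e$ and predicting uniformly on $\bot$ shows that $\mathcal D(\tilde e)\le D+\varepsilon$. Moreover, $\tilde e$ has density at most $2M$ with respect to $\tilde r=(r+\delta_\bot)/2$.

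Let $\Phi$ be the set of all heads on the code space with values in $[0,\Lambda_\varepsilon]$. It is a closed, bounded, convex subset of the separable space $L_2(\tilde r)^n$. For $\varphi\in\Phi$, put
$$f_\varphi(x,y)=\int\varphi(z,y)\,\tilde e(dz\mid x)=\langle\varphi,\psi_{x,y}\rangle.$$
This is a head by Jensen's inequality. We have $\|\varphi\|_2\le\Lambda_\varepsilon\sqrt n$ and $\|\psi_{x,y}\|_2^2\le2M$, so Cauchy–Schwarz gives (1) with $d=2nM$. By smoothing, a countable dense subset of $\Phi$ yields a model $\mathcal F$ that serves $\mathcal P$ at level $D+3\varepsilon$. Thus $D_{\rm mod}\le D_{\rm rate}$. □

For later use, weak compactness of $\Phi$ gives $\overline{\mathcal F}\subseteq\{f_\varphi:\varphi\in\Phi\}$.

### A.5 Proof of Theorem 2(ii)

**Lemma 10** (Compactness where two members disagree)**.** *Suppose $D_{\rm quant}=0$. Let $Q_0,Q_1\in\mathcal P$ have labeling laws $p_0,p_1$ and satisfy $\mu_{Q_0}\ll\mu_{Q_1}$. For every $\gamma>0$, the set $E=\{p_0\ne p_1\}$ has a Borel subset $B$ with $\mu_{Q_0}(E\setminus B)\le\gamma$ on which $\mathcal P$ is totally bounded.*

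*Proof.* Put $\rho=\mu_{Q_0}+\mu_{Q_1}$ and $a_i=d\mu_{Q_i}/d\rho$. Both densities are positive $\mu_{Q_0}$-almost everywhere. After discarding $\mu_{Q_0}$-mass at most $\gamma/2$, we may assume that
$$\min\{a_0,a_1\}\,|p_0-p_1|\ge c>0\quad\text{on }E.$$
From now on, all measures are restricted to $E$.

*Step 1: a quantizer determines the marginals.* Let $\delta>0$. By Pinsker's inequality, there is a finite partition such that every $P\in\mathcal P$ has a predictor $q_P$, constant on its parts, with
$$\|P-\mu_P\otimes q_P\|\le\delta.\tag{9}$$
Fix $P$. Put $q=q_P$, $u_i=q_{(P+Q_i)/2}$ and $\alpha_i=|q-u_i|$. Applying (9) to $P$ and to $(P+Q_i)/2$ and subtracting gives
$$\big\|(\mu_P+\mu_{Q_i})\otimes(q-u_i)+\mu_{Q_i}\otimes(p_i-q)\big\|\le3\delta.$$
By the reverse triangle inequality in $\mathbb R^n$,
$$\big\|\alpha_i(\mu_P+\rho)-h_i\rho\big\|\le3\delta,\qquad h_i:=\alpha_i(1-a_i)+a_i|p_i-q|.$$
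Since $h_0+h_1\ge c$, the function $g_0=(\alpha_0+\alpha_1)/(h_0+h_1)$ satisfies $\|g_0(\mu_P+\rho)-\rho\|\le6\delta/c$.

Refine the partition, independently of $P$, so that $a_0,p_0,p_1$ vary by at most $\delta$ on each part. Then $g_0$ varies by $O(\delta/c^2)$ on each part. Replace it by its infimum on each part and truncate at 1. Truncation cannot increase the error, because $d\rho/d(\mu_P+\rho)\le1$.

Consequently, for every $\tau\in(0,1)$ there is a finite partition $\mathcal A$ of $E$ such that every $P$ has an $\mathcal A$-measurable $g:E\to[0,1]$ with $\|g(\mu_P+\rho)-\rho\|\le\tau^2$. Set $G_P=\{g<\tau\}$, and $w_P=1/g-1$ off $G_P$. Since $\mu_P+\rho$ has mass at most 3,
$$\rho(G_P)\le4\tau,\qquad 0\le w_P\le1/\tau,\qquad\big\|(\mu_P-w_P\rho)|_{E\setminus G_P}\big\|\le\tau.\tag{10}$$

*Step 2: one exceptional set for all members.* Put $s_\tau=\tau^2/(|\mathcal A|+1)$. Let $V\subseteq\mathbb R^{\mathcal A}$ be the convex hull of the vectors $(\mu_P(S\cap A))_{A\in\mathcal A}$ with $P\in\mathcal P$ and $\rho(S)\le s_\tau$.

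By Carathéodory's theorem, each $\xi\in V$ is a mixture of $|\mathcal A|+1$ such vectors. Let $P\in\mathcal P$ be the corresponding mixture of laws and $S$ the union of the sets. Then $\xi_A\le\mu_P(S\cap A)$ and $\rho(S)\le\tau^2$. By (10), $\mu_P(S\setminus G_P)\le2\tau$. Taking $b$ to be the indicator of the parts outside $G_P$ gives
$$\sum_{A\in\mathcal A}\big[b_A\xi_A+(1-b_A)\rho(A)\big]\le6\tau.$$
By (F1), a single $b\in[0,1]^{\mathcal A}$ satisfies this inequality for all $\xi\in V$. Let $B_\tau$ be the union of the parts with $b_A\ge1/2$. Then $\rho(E\setminus B_\tau)\le12\tau$, and
$$\rho(S)\le s_\tau\quad\Longrightarrow\quad\sup_P\mu_P(S\cap B_\tau)\le12\tau.\tag{11}$$

*Step 3: total boundedness.* Let $B=\bigcap_jB_{\tau_j}$ for a positive sequence with $12\sum_j\tau_j\le\gamma/2$. By (11), $\sup_P\mu_P(S\cap B)\to0$ as $\rho(S)\to0$. In particular, $\sup_P\mu_P(G_P\cap B)\to0$ as $\tau\to0$.

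By (10), $\mu_P|_B$ lies within $\tau+\mu_P(G_P\cap B)$ of a bounded finite-dimensional family that depends only on $\tau$. The marginals are therefore totally bounded on $B$. So are the joint laws, by (9), since $q_P$ also ranges over a bounded finite-dimensional set. □

**Necessity.** Suppose the floors vanish, and let $\varepsilon<\log2$. By (3), a finite model serves $\mathcal P$ at level $\varepsilon$. Its loss bound satisfies $\Lambda\ge\log n$. Apply Lemma 9 with $\theta=\varepsilon/\Lambda$, and choose $Q_0\in\mathcal P$ such that $\nu$ is a multiple of $\mu_{Q_0}$.

For $P\in\mathcal P$, let $E_P=\{p_{(P+Q_0)/2}\ne p_{Q_0}\}$. Let $E_*$ be a countable union of these sets with maximal $\mu_{Q_0}$-measure. Then $\mu_{Q_0}(E_P\setminus E_*)=0$ for every $P$. Apply Lemma 10 to sufficiently many of the sets in this union, and let $B$ be the finite union of the resulting subsets. We obtain $\nu(E_*\setminus B)\le\varepsilon/\Lambda$, and $\mathcal P$ is totally bounded on $B$.

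Take any prior $\pi$, and choose $O$ so that $\bar\mu\le\nu$ on $O$ and $\bar\mu\ge\nu$ off $O$. Three sets cover $\mathcal X\setminus B$:

- Off $O$, the conflict is at most $8\varepsilon$ by Lemma 9.
- On $O\cap(E_*\setminus B)$, it is at most $\Lambda\nu(E_*\setminus B)\le\varepsilon$.
- On $O\setminus E_*$, it is zero. Indeed, each $P$ in the support of $\pi$ has $\mu_P\ll\mu_{Q_0}$ there. So $(P+Q_0)/2$, and hence $P$, has labeling law $p_{Q_0}$ on this set.

By (5), $\Gamma(\pi;\mathcal X\setminus B)\le10\varepsilon$. Lemma 7 gives one head whose regret off $B$ is at most $10\varepsilon$ under every member. Its normalization is the required $p^\star$, after rescaling $\varepsilon$.

**Sufficiency.** Take $B$ and $p^\star$ for a given $\varepsilon\in(0,1)$. Choose $P_1,\dots,P_N\in\mathcal P$ whose restrictions to $B$ form an $(\varepsilon/\Lambda_\varepsilon)$-net. Let $g_P$ be the smoothing of the predictor equal to $p_P$ on $B$ and to $p^\star$ elsewhere. If $P_j$ is a net point for $P$, then
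$$P(g_{P_j};B)\le H(P_j;B)+2\varepsilon\le P_j(g_P;B)+2\varepsilon\le H(P;B)+4\varepsilon.$$
Off $B$, the regret of $g_{P_j}$ is at most $2\varepsilon$. A finite model thus serves $\mathcal P$ at level $6\varepsilon$, and $D_{\rm quant}=0$ by (3). □

### A.6 Proofs of the corollaries

*Proof of Corollary 4(i).* Apply Theorem 3(i) to the model built from $\tilde e$ in Appendix A.4. This gives $\varphi_1,\dots,\varphi_N\in\Phi$ whose heads $f_{\varphi_j}$ serve $\mathcal P$ at level $2D+7\varepsilon$. By (2), $\log N\le(nM/\varepsilon)^C$.

Let $\mathcal G$ be the convex hull of the $Nn$ functions $\varphi_j(\cdot,y)$. Draw $z_1,\dots,z_s$ independently from $\tilde r$. By symmetrization, contraction and the maximal inequality for finite classes,
$$\mathbb E\sup_{\varphi\in\mathcal G,\ a\in[0,\Lambda_\varepsilon]}\Big[\int(a-\varphi)_+\,d\tilde r-\frac1s\sum_l(a-\varphi(z_l))_+\Big]\le2\Lambda_\varepsilon\sqrt{\frac{2\log(2Nn)}s}.$$
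For $s=\lceil32M^2\Lambda_\varepsilon^2\log(2Nn)/\varepsilon^2\rceil$, fix a sample whose supremum is at most $\varepsilon/(2M)$. Taking $a=\min_l\varphi(z_l)$ gives, for every $x$ and $\varphi\in\mathcal G$,
$$\int\varphi(z)\,\tilde e(dz\mid x)\ge a-2M\int(a-\varphi)_+\,d\tilde r\ge\min_l\varphi(z_l)-\varepsilon.$$
By (F1), each $x$ therefore has a distribution $e'(\cdot\mid x)$ on $\{1,\dots,s\}$ with rational entries such that
$$\sum_le'(l\mid x)\varphi_j(z_l,y)\le f_{\varphi_j}(x,y)+2\varepsilon\quad\text{for all }j,y.$$
Choosing the first one in a fixed enumeration makes $e'$ measurable. The normalized heads $\varphi_j(z_l,\cdot)$ are decoders for $e'$, so $\mathcal D(e')\le2D+9\varepsilon$. Finally, $\log s\le C(R+1)(\log n)/\varepsilon$. Rescale $\varepsilon$. □

*Proof of Corollary 4(ii).* Take $g_1,\dots,g_N$ from Theorem 3(ii). Consider finitely many inputs at pairwise distance greater than $\varepsilon$ in the pseudometric $\max_{j,y}|g_j(x,y)-g_j(x',y)|$. Replace each $g_j$ by a finite mixture from $\mathcal F$ that preserves these strict inequalities.

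Average the $N$ mixing distributions and add a uniform label. Under this probability on $\mathcal F\times\mathcal Y$, the inputs are $\varepsilon/(nN)$-separated in $L_1$. By (F5), their number has logarithm at most $Cv^*\log(2nN\Lambda/\varepsilon)$.

Take a maximal separated set and map each input to its first member within distance $\varepsilon$. Evaluating $g_j$ at that member increases the loss by at most $\varepsilon$. Rescale $\varepsilon$. □

*Proof of Corollary 5.* Take the $N\le\mathrm e^L$ heads of Theorem 3(ii). Part (i) follows from (8) and Markov's inequality, applied to the excess risk of the selected head over the best one.

For (ii), the Bayesian mixture of the normalized heads has total loss at most $\min_j\sum_ig_j(X_i,Y_i)+\log N$. The average $\bar P=\frac1T\sum_iP_i$ lies in $\mathcal P$, so the expected loss is at most $T(H_{\bar P}(Y\mid X)+5D+\varepsilon)+L$. Every fixed predictor has expected total loss at least $TH_{\bar P}(Y\mid X)$. □

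### A.7 Proof of Proposition 6

*(a)* Let $\mathcal I$ be the set of ordered pairs of distinct natural numbers, and let $\mathcal X=\{0,1\}^{\mathcal I}\sqcup\mathbb N$. For $s=(i,j)$, define $P_s$ as follows. With probability $1/2$, $X$ is uniform on the cube and $Y=X_s$. Otherwise, $(X,Y)$ is uniform on $\{(i,1),(j,0)\}$. Let $\mathcal P$ be the convex hull of these laws.

Any quantizer is constant on an infinite subset of $\mathbb N$, so it merges both entries of infinitely many pairs $s$. On the cube, independence gives $\sum_sI(X_s;Z)\le H(Z)<\infty$. Along these pairs, $H_{P_s}(Y\mid Z)\to\log2$, while $H_{P_s}(Y\mid X)=0$. Thus $D_{\rm quant}=\log2$.

Next, draw a uniformly random function $W:\mathbb N\to\{1,\dots,M\}$. Output $(W,0)$ on the cube and $(W,W(x))$ on $\mathbb N$. The rate is at most $\log(M+1)$. Fix $\tau>0$ and a mixture $\sum_s\lambda_sP_s$. Call a pair *heavy* if $\lambda_s\ge\tau$, and let $w$ be the total weight of the heavy pairs.

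Conditionally on the cube, put $U=\sum_s\lambda_s(2X_s-1)$ and let $h$ be binary entropy. The distortion is
$$\mathbb E\big[\log2-h\big(\tfrac{1+U}2\big)\big]\le\mathbb EU^2\log2=\sum_s\lambda_s^2\log2\le(w+\tau)\log2.$$

Conditionally on $\mathbb N$, let $X^\circ=X$ if $X$ belongs to a heavy pair, and $X^\circ=*$ otherwise. At most $2/\tau$ integers belong to heavy pairs, so $X^\circ$ can be decoded from $Z$ with error at most $2/(\tau M)$. By Fano's inequality, the distortion is at most
$$H(X^\circ\mid Z)+I(X;Y\mid Z,X^\circ)\le o(1)+(1-w)\log2$$
as $M\to\infty$, uniformly in $\lambda$.

Averaging the two cases and letting $\tau\to0$ gives $D_{\rm rate}\le\frac12\log2$. Theorem 2(i) gives the stated equalities.

*(b)* Take the uniform laws on $\{(i,1),(j,0)\}$ for $i\ne j$. The identity encoder has rate $\log2$ and distortion $0$. With a finite alphabet, compactness of the simplex gives pairs $i\ne j$ whose code distributions are arbitrarily close. The distortion is then $\log2$.

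*(c)* Let $X$ be uniform on $k$ points, with labeling law $p\in[1/4,3/4]^k$. Use the log-losses of the rational vectors $p$ as the model. Its domain has $2k$ points, which bounds its pseudo-dimension. By Pinsker's inequality, a head has regret at most $\varepsilon$ only for $p$ in a Euclidean ball of radius $\sqrt{k\varepsilon/2}$. Such a ball has volume at most $(\pi\mathrm e\,\varepsilon)^{k/2}$, and the cube has volume $2^{-k}$.

*(d)* Fix a quantizer $Z$. By Lyapunov's convexity theorem, there is a Borel map $J:\mathcal X\to\mathcal Y$ that, under $\mu\otimes p_0$, is uniform and independent of $(Z,Y)$. Take $q(\cdot\mid x)=\delta_{J(x)}$. Under the resulting law, the conditional distributions of $Y$ given $(Z,J)$ and given $Z$ are at $\ell_1$ distance $2\gamma(1-1/n)\ge\gamma$. Pinsker's inequality gives $I(X;Y\mid Z)\ge I(J;Y\mid Z)\ge\gamma^2/2$. Hence $D_{\rm quant}\ge\gamma^2/2$, and Theorem 2(i) applies.

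*(e)* Let $\mathcal X=\{0,1\}^{\mathbb N}\sqcup\mathbb N$. Under $P_j$, with equal probability, either $(X,Y)=(j,0)$, or $X$ is uniform on the cube and $Y=X_j$. For the convex hull, the cube argument in (a) gives $D_{\rm quant}\ge\frac12\log2$, so $D_{\rm mod}>0$.

From $m$ samples, twice the empirical frequency of $j$ estimates the mixture weight $\lambda_j$, with $\mathbb E\|\hat\lambda-\lambda\|_2^2\le2/m$. Thus $\frac12+\frac12\sum_j\hat\lambda_j(2x_j-1)$ estimates the labeling law on the cube with mean squared error $O(1/m)$. Clip it to $[\xi,1-\xi]$ with $\xi=m^{-1/2}$, and predict label 0 on $\mathbb N$. Since $D_{\rm KL}(p\|q)\le(p-q)^2/(q(1-q))$ for Bernoulli laws, the expected regret is $O(m^{-1/2})$, uniformly in $\lambda$. □
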